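\documentclass[a4paper]{scrartcl}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}
\setlist{noitemsep,topsep=2pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Sigp}[1]{\ensuremath{\Sigma^{\mathrm{p}}_{#1}}}
\newcommand{\Delp}[1]{\ensuremath{\Delta^{\mathrm{p}}_{#1}}}
\newcommand{\BSP}{\textsc{Bilevel Selection Problem}}
\newcommand{\MSP}{\textsc{Multilevel Selection Problem}}
\DeclareMathOperator{\bin}{bin}

\begin{document}
\title{The Multilevel Selection Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \BSP{}, two players pick items one after the other until a prescribed
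number is reached. Each has an individual item set and individual item costs.
Henke showed that this problem is solvable in polynomial time even if the item
sets overlap. We ask what happens when further players join the hierarchy, and
how the answer depends on who shares items with whom.

For $k\ge3$ players, we prove that the problem is strongly
\Sigp{k-2}-complete. It is strongly PSPACE-complete if $k$ is part of the
input. We then determine the complexity for every fixed graph that prescribes
which pairs of players may share items. It is governed by a parameter~$d$ of
this graph, which we call its depth. The problem is in~P if $d=0$, and
otherwise it is either \Sigp{d}-complete or \Delp{d+1}-complete. In
particular, unless $\mathrm{P}=\mathrm{NP}$, the last two players are the only
pair that can be allowed to share items without losing tractability.
\end{abstract}

\section{Introduction}

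In a \emph{multilevel optimization problem}, several players decide in a fixed
order, and each of them anticipates the optimal reactions of all later ones.%
\footnote{We write ``he'' for the last player and ``she'' for every other player.}
Every level tends to add one quantifier to the problem. Jeroslow~\cite{Jer85}
proved that linear programs with $k$ levels are \Sigp{k-1}-hard, and
Blair~\cite{Bla92} gave a proof based on knapsack problems. Sugishita and
Carvalho~\cite{SC26a} recently supplied the matching upper bound and showed
that the mixed-binary version is \Sigp{k}-complete. Completeness at all levels
of the polynomial hierarchy is also known for fortification
games~\cite{BCCH24} and, by a general theorem, for multilevel versions of many
NP-complete problems~\cite{GJOW26}.

All these problems are hard with two levels already. The \BSP{}, introduced by
Henke~\cite{Hen25} in work partly based on a Master's thesis of Hartmann, is a
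rare exception. A leader selects some items from her item set, and a follower
adds items from his item set until $b$ items are selected. Both minimize linear
costs. If the two sets are disjoint, only the number of items taken by the
leader affects the follower, so she takes her cheapest ones. Henke proved the
less evident fact that taking cheapest items remains optimal if the sets
overlap. She then used the problem to measure how much complexity is caused by
uncertain follower's costs. There the overlap does matter: with finitely many
scenarios, the problem stays easy for disjoint sets and becomes NP-hard in
general.

We add players instead of uncertainty. In the \MSP{}, $k$ players select items
in turn, subject to one common cardinality constraint. Since the second level
comes for free and no player's own problem is harder than sorting, it is not
clear that further levels cause any difficulty. Our question is:
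\begin{quote}
\emph{How hard is selection with $k$ players, and how does this depend on which
of the players share items?}
\end{quote}
To our knowledge, the problem has not been studied for any $k\ge3$. The lower
bounds cited above do not apply, as they need general linear constraints or a
hard underlying problem. Neither does Henke's hardness result for the robust
problem, whose third decision maker chooses a cost function rather than items.

We answer both parts of the question. For every $k\ge3$, the problem is
strongly \Sigp{k-2}-complete (Theorem~\ref{thm_strong}). Thus it lies exactly
one level below $k$-level linear programming and two levels below $k$-level
binary programming. Moreover, for every graph of permitted overlaps, the
problem is in~P or complete for a class \Sigp{d} or \Delp{d+1} that can be read
off the graph (Theorem~\ref{thm_main}). For example, if only consecutive
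players share items, the problem stays in $\Delp{2}=\mathrm{P}^{\mathrm{NP}}$,
however many players there are. If only players at distance two share items, it
is as hard as the unrestricted problem. The classes \Delp{d+1} have recently
appeared in questions about attainment in multilevel linear
programs~\cite{SC26b} and about regret minimization~\cite{Lho26}. Here they
arise for the ordinary question of whether the first player's costs are below a
threshold.

Section~\ref{sec_def} defines the problem and states the classification.
Section~\ref{sec_alg} contains the algorithms. We prove strong hardness of the
general case in Section~\ref{sec_strong} and the lower bounds for prescribed
overlaps in Section~\ref{sec_overlap}. Section~\ref{sec_conclusion} lists some
open questions.

\section{Selection with Several Players} \label{sec_def}

We first extend the model of~\cite{Hen25} to any number of players. Afterwards,
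we introduce the graph parameter that determines its complexity.

\subsection{Problem Definition}

An instance of the \MSP{} consists of finite, possibly empty item sets
$\E_1,\dots,\E_k$ with union~$\E$, a capacity $b\in\{0,\dots,|\E|\}$, and costs
$c_1,\dots,c_k\colon\E\to\Q$. We write $c(S)=\sum_{e\in S}c(e)$. The players
move in the order $1,\dots,k$. If $Z$ is the set of items selected so far,
player~$j$ selects a set $X_j\subseteq\E_j\setminus Z$ with
\[
  |Z\cup X_j|\;\le\; b\;\le\;|Z\cup X_j\cup\E_{j+1}\cup\dots\cup\E_k| .
\]
Hence $S=X_1\cup\dots\cup X_k$ has exactly $b$ elements. Player~$j$ minimizes
$c_j(S)$, knowing that all later players will respond optimally. The set~$S$
obtained by backward induction is the \emph{outcome}. The decision problem asks
whether $c_1(S)\le K$ for a given $K\in\Q$. A move $X_1$ leaves a
\emph{residual instance} with players $2,\dots,k$, item sets
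$\E_j\setminus X_1$, and capacity $b-|X_1|$.

\begin{remark} \label{rem_ties}
To make the outcome unique, each player~$j$ compares complete selections
lexicographically: first by~$c_j$, then by some list of further linear
functions, and finally by their incidence vectors. The list $c_{j-1},\dots,c_1$
gives the usual optimistic setting. Any such rule can be absorbed into the
costs by a perturbation of polynomial encoding length. In algorithms, we may
therefore assume that different sets have different costs for every player. Our
reductions are correct for every rule.
\end{remark}

The last player simply takes the cheapest available items. As in~\cite{Hen25},
we will describe his costs by a \emph{greedy order} of~$\E_k$. For $k=2$, we
obtain the \BSP{}, and we use the following result as a black box.

\begin{theorem}[{Henke~\cite[Section~2.3]{Hen25}}] \label{thm_henke}
For two players with arbitrary item sets, the outcome can be computed in
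polynomial time.
\end{theorem}

\subsection{Overlap Graphs and the Classification}

The \emph{overlap graph} of an instance has the vertices $1,\dots,k$ and an
edge $\{i,j\}$ whenever $i\ne j$ and $\E_i\cap\E_j\ne\emptyset$. For a fixed
graph~$H$ on these vertices, let $\mathrm{MSP}(H)$ be the decision problem
restricted to instances whose overlap graph is a subgraph of~$H$.

Let $\rho(i)$ be the largest number among $i$ and its neighbors in~$H$. A
\emph{chain} of length~$r\ge1$ is a sequence $i_1<\dots<i_r\le k-2$ such that
\[
  \rho(i_a)>i_{a+1}\quad\text{for } a=1,\dots,r-1,
  \qquad\text{and}\qquad \rho(i_r)>i_r .
\]
So every member shares items with a later player, and the next member moves
before that player does. The \emph{depth} of~$H$ is the maximum length of a
chain, or $0$ if there is none. It cannot increase when edges are deleted. The
depth of an instance is that of its overlap graph.

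\begin{theorem} \label{thm_main}
Let $H$ be a graph on $\{1,\dots,k\}$ of depth~$d$.
\begin{enumerate}[label=(\alph*)]
\item If $d=0$, i.e., if $H$ has no edge other than $\{k-1,k\}$, then
$\mathrm{MSP}(H)$ is in~P.
\item If $d\ge1$ and every chain of length~$d$ starts with player~$1$, then
$\mathrm{MSP}(H)$ is \Sigp{d}-complete.
\item In all other cases, $\mathrm{MSP}(H)$ is \Delp{d+1}-complete.
\end{enumerate}
\end{theorem}

Here \Delp{d+1} denotes polynomial time with a \Sigp{d}-oracle,
$\Sigp{0}=\mathrm{P}$, and completeness refers to polynomial-time many-one
reductions.

\begin{example}
For $k=3$ and the single edge $\{1,2\}$, the problem is NP-complete. So
Theorem~\ref{thm_henke} does not survive the addition of a third player who
shares nothing. For the star with center~$1$, the problem is NP-complete for
all $k\ge3$, whereas for the star with center~$k$ it is \Sigp{k-2}-complete.
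The path with edges $\{i,i+1\}$ gives a \Delp{2}-complete problem for all
$k\ge4$. The edges $\{i,i+2\}$ give a \Sigp{k-2}-complete one.
\end{example}

\section{Algorithms for Instances of Bounded Depth} \label{sec_alg}

In this section, we prove the upper bounds. They hold even if $k$ is part of
the input. We call a player~$t$ \emph{bridged} if the overlap graph has an edge
$\{i,j\}$ with $i<t<j$. At a player who is not bridged, the rest of the game
can be tabulated for all remaining capacities. This extends the enumeration of
capacity splits that is used for disjoint item sets in~\cite{Hen25}.

\begin{lemma} \label{lem_cut}
Let $I$ be an instance in which a player~$t$ with $1<t<k$ is not bridged. Let
$A=\E_1\cup\dots\cup\E_{t-1}$ and $m=|\E\setminus A|$. For $0\le q\le m$, let
$T(q)$ be the outcome of the instance $I_t(q)$ with players $t,\dots,k$, item
sets $\E_t\setminus A,\E_{t+1},\dots,\E_k$, and capacity~$q$.

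Let $I'$ have capacity~$b$ and $t+1$ players with item sets
$\E_1,\dots,\E_{t-1}$, $\E_t\cap A$, and $\{f_1,\dots,f_m\}$, where the $f_q$
are new items listed in greedy order. Each player $j\le t$ keeps her costs
on~$A$ and has $c_j(f_q)=c_j(T(q))-c_j(T(q-1))$. If the outcome of~$I'$ is
$S'\cup\{f_1,\dots,f_q\}$ with $S'\subseteq A$, then the outcome of~$I$ is
$S'\cup T(q)$.
\end{lemma}

\begin{proof}
No player after~$t$ has an item in~$A$. Hence players $1,\dots,t-1$ have the
same feasible moves in both instances. Let player~$t$ decide in~$I$ first on
her items in~$A$ and then on the others. If the first decision leaves
capacity~$q$, the rest of the game is $I_t(q)$ up to additive constants, and it
yields $T(q)$. The possible first decisions are exactly her moves in~$I'$.
There, such a move is answered by $\{f_1,\dots,f_q\}$, which has the same costs
as $T(q)$ for all players $j\le t$. So backward induction leads to the same
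decisions on~$A$ in both instances.
\end{proof}

\begin{theorem} \label{thm_alg}
For every fixed $d\ge0$, the outcome of an instance of depth at most~$d$ can be
computed in polynomial time with a \Sigp{d}-oracle.
\end{theorem}

\begin{proof}
We use induction on~$d$. Call an instance a \emph{block} if all of the players
$2,\dots,k-2$ are bridged. We first solve blocks, where we may assume $k\ge3$
by Theorem~\ref{thm_henke}.

If player~$1$ shares no item, then player~$2$ is not bridged, so $k=3$. The
residual instance depends only on $|X_1|$. We try the cheapest set~$X_1$ of
each feasible cardinality and apply Theorem~\ref{thm_henke}.

Otherwise, player~$1$ alone forms a chain, so $d\ge1$. A chain that starts with
a player $t\ge2$ can be extended: there is an edge $\{i,j\}$ with $i<t<j$, and
we may put $i$ in front. Hence all residual instances have depth at most $d-1$.
Consider the question of whether some feasible move~$X_1$, with a given part of
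its incidence vector, leads to costs at most~$K$ for player~$1$. By induction,
this question is in $\mathrm{NP}^{\Sigp{d-1}}=\Sigp{d}$. We find the optimal
costs by binary search, fix the entries of~$X_1$ one at a time, and solve the
residual instance.

In a general instance~$I$, let $t_1<\dots<t_p$ be the players among
$2,\dots,k-2$ who are not bridged. The instances $I_{t_p}(q)$ are blocks. Once
the outcomes of all $I_{t_{a+1}}(q')$ are known, Lemma~\ref{lem_cut} turns each
$I_{t_a}(q)$ into a block. Indeed, an item that bridges a player between $t_a$
and $t_{a+1}$ belongs only to players in $\{t_a,\dots,t_{a+1}\}$, and they all
keep it. In the same way, the outcomes of all $I_{t_1}(q')$ turn $I$ into a
block. Altogether, we solve at most $k(|\E|+1)$ blocks. Their depth is at
most~$d$. Their size is polynomial, since each new cost is a difference of two
sums of original costs.
\end{proof}

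\begin{corollary} \label{cor_upper}
In each case of Theorem~\ref{thm_main}, $\mathrm{MSP}(H)$ belongs to the stated
class.
\end{corollary}

\begin{proof}
Theorem~\ref{thm_alg} covers (a) and (c). In case~(b), we guess $X_1$ and apply
Theorem~\ref{thm_alg} to the residual instance, which has depth at most $d-1$.
\end{proof}

\section{Strong Hardness in the General Case} \label{sec_strong}

All our reductions start from a formula
\begin{equation} \label{eq_qbf}
  \exists x_1\,\forall x_2\,\exists x_3\cdots\; C(x_1,\dots,x_r)=1 ,
\end{equation}
where the $x_a$ are binary vectors and $C$ is a Boolean circuit.
Deciding~\eqref{eq_qbf} is \Sigp{r}-complete for fixed~$r$ and PSPACE-complete
if $r$ is part of the input~\cite{Sto76,Wra76}.

In this section, the first $r=k-2$ players choose the variables, and the last
two players verify the computation of~$C$. To this end, we translate $C$ into
conditions on small numbers. A \emph{pair system} consists of a set~$V$ of $2m$
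items grouped into $m$ pairs, positive integers $w_1<\dots<w_m$, and disjoint
\emph{bins} $B_1,\dots,B_s\subseteq V$ with integer targets $T_1,\dots,T_s$.
Both items $e$ of the $t$-th pair have weight $w(e)=w_t$. A set $U\subseteq V$
is \emph{valid} if it contains exactly one item of each pair and satisfies
$w(U\cap B_i)=T_i$ for all~$i$.

\begin{lemma} \label{lem_pairs}
Given a circuit~$C$ and $\xi\in\{0,1\}$, one can construct in polynomial time a
pair system with polynomially bounded numbers and a distinct \emph{marker} item
for each input variable, such that the following holds. An assignment~$x$
satisfies $C(x)=\xi$ if and only if some valid set contains exactly the markers
of those variables that are $0$ in~$x$.
\end{lemma}

\begin{proof}
Write $C$ with NAND gates and fan-out gates, each attached to three distinct
wires. Attach to the output wire a gate that admits only the value~$\xi$. Every
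wire has a source end and a sink end, each of which is attached to at most one
gate. Let there be $\mu$ wires and $s$ gates.

For each wire, create a pair with one item at each end. These pairs get the
weights $\mu+1,\dots,2\mu$. Choosing the source item means that the wire has
value~$0$, and choosing the sink item means value~$1$. The markers are the
source items of the input wires.

The bin $B_i$ contains the at most three items attached to gate~$i$, and
$T_i=13\mu i$. Each combination of wire values that the gate admits corresponds
to a subset~$P$ of these items. For each such~$P$, create a further pair of
weight $T_i-w(P)$ and put one of its items into~$B_i$.

Different subsets of three distinct numbers in $(\mu,2\mu]$ have different
sums, and these sums are at most $6\mu$. Hence all pairs have different
weights. A subset of~$B_i$ of weight~$T_i$ contains exactly one of the further
items, because $6\mu<T_i<2(T_i-6\mu)$. Its remaining items must then form the
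corresponding set~$P$. Thus the valid sets correspond to the wire values that
are admitted by all gates.
\end{proof}

In the reduction, $U$ will be the set of items left over by the first $r$
players. Player $k-1$ can deviate from a default move in two directions. By
selecting more items, she examines $U$ in the order of the weights. By
selecting fewer, she lets the last player run through the bins. Each deviation
yields only an inequality, but a single linear objective can force all of them
to be tight. As in the hardness proof of~\cite{Hen25}, an expensive item in the
greedy order detects how far the last player gets.

\begin{theorem} \label{thm_strong}
For every fixed $k\ge3$, the \MSP{} is strongly \Sigp{k-2}-complete. If $k$ is
part of the input, it is strongly PSPACE-complete.
\end{theorem}

\begin{proof}
Membership in \Sigp{k-2} is Corollary~\ref{cor_upper} for the complete graph.
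Depth-first evaluation of the game tree needs only polynomial space.

For hardness, consider~\eqref{eq_qbf} with $r=k-2$. Apply
Lemma~\ref{lem_pairs} with $\xi=1$ if $r$ is odd and $\xi=0$ if $r$ is even.
For $a<r$, let $\E_a$ consist of the markers of~$x_a$. Let $\E_r$ consist of
all other items of~$V$. Let $\E_{k-1}=V\cup D$, where $D$ is a set of $2m+s+1$
new items. The last player has the items of~$V$ and new items $f_p$ and $g_i$,
in the greedy order
\[
  f_1,\dots,f_{2m},\;g_0,\;B_1,\;g_1,\;\dots,\;B_s,\;g_s,\;
  V\setminus(B_1\cup\dots\cup B_s).
\]
Set $b=|D|+2m$. All moves of the first $r$ players are then feasible. Player
$k-1$ has costs $w$ on~$V$, costs
\[
  c_{k-1}(f_{m+1-t})=w_t\ \ (1\le t\le m),\quad
  c_{k-1}(f_{2m})=-\tfrac12,\quad c_{k-1}(g_0)=\tfrac12,\quad
  c_{k-1}(g_i)=-T_i\ \ (1\le i\le s),
\]
and costs $0$ on all other items.

\emph{The response of the last two players.}
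Let the first $r$ players select $X\subseteq V$, and let $U=V\setminus X$. Let
$\omega(q)$ be the sum of the $q$ smallest weights in~$U$, with $\omega(q)=0$
for $q\le0$. Put $L_i(U)=\sum_{j=1}^i(w(U\cap B_j)-T_j)$. Call a complete
selection \emph{regular} if it contains $f_{2m}$ but not~$g_0$. This happens
exactly if player $k-1$ selects $|D|-|X|$ items. Her cheapest way to do so is
to take them all from~$D$, which gives $S\cap V=X$. We compare her other
options with this move.

The last player takes exactly $p<2m$ items if she selects $|D|+|U|-p$ items. At
best, this changes her costs by
\[
  \tfrac12+\omega(|U|-p)-(w_1+\dots+w_{m-p}),
\]
where the last sum is empty for $p\ge m$. If the last player takes
$g_0,\dots,g_i$ and no further item of this kind, then $B_1,\dots,B_i$ are
selected completely, and her costs change by at least $\frac12+L_i(U)$. She can
attain this value by taking so many items of~$D$ that he stops right
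after~$g_i$. By integrality, the outcome is therefore regular if and only if
\begin{equation} \label{eq_regular}
  \omega(|U|-m+t)\ge w_1+\dots+w_t\quad(1\le t\le m),
  \qquad L_i(U)\ge0\quad(1\le i\le s).
\end{equation}

\emph{A linear function that recognizes valid sets.}
Let $\psi(y)=y(2w_m-y)$ and $R=\sum_t\psi(w_t)$, and define the integer
\[
  \Psi(U)=(R+1)(|U|-m)+\sum_{e\in U}\psi(w(e))-R+\sum_{i=1}^sL_i(U).
\]
A valid set satisfies \eqref{eq_regular} and $\Psi(U)=0$. We claim that every
other set~$U$ satisfying~\eqref{eq_regular} has $\Psi(U)\ge1$. The inequality
for $t=1$ gives $|U|\ge m$, and the claim is clear if $|U|>m$. If $U$ has the
weights $u_1\le\dots\le u_m$, we use the classical majorization argument:
\[
  \sum_{t}\psi(u_t)-R=\sum_t2(w_m-u_t)(u_t-w_t)+\sum_t(u_t-w_t)^2 .
\]
The factors $w_m-u_t$ are nonnegative and nonincreasing, and the partial sums
of $u_t-w_t$ are nonnegative by~\eqref{eq_regular}. Summation by parts shows
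that the first sum on the right is nonnegative. Hence $\Psi(U)\ge0$, and
equality requires $u_t=w_t$ for all~$t$ and $L_i(U)=0$ for all~$i$. This means
that $U$ is valid.

\emph{The costs of the first $r$ players.}
Since $\Psi$ is affine in the incidence vector of~$U$, there are integer costs
$c$ on~$V$ with $\Psi(V\setminus X)=\Psi(V)+c(X)$. Let
$M=1+|\Psi(V)|+\sum_{e\in V}|c(e)|$. Set $c(f_{2m})=-M$, $c(g_0)=M$, and $c=0$
on the remaining items. With $K_0=-M-\Psi(V)$, a regular outcome has
$c(S)=K_0+\Psi(U)$. Any other outcome has $c(S)=c(S\cap V)\ge K_0+1$. Thus
$c(S)=K_0$ if $U$ is valid, and $c(S)\ge K_0+1$ otherwise.

Give player $a\le r$ the costs $(-1)^{r-a}c$. These players now play a zero-sum
game in which each player $a<r$ fixes~$x_a$. By Lemma~\ref{lem_pairs},
player~$r$ can reach $c(S)=K_0$ if and only if $C(x)=\xi$ for some~$x_r$. For
odd~$r$, formula~\eqref{eq_qbf} is thus true if and only if $c_1(S)\le K_0$.
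For even~$r$, it is true if and only if $c_1(S)\le-K_0-1$. After doubling
$c_{k-1}$, all numbers are integers bounded by a polynomial in the size of~$C$
that does not depend on~$r$.
\end{proof}

\section{Hardness for Prescribed Overlaps} \label{sec_overlap}

The previous reduction needs two players who share items with everybody. For
Theorem~\ref{thm_main}, we may use only the edges along a chain, and possibly
no player can examine all variables. Each member of the chain will therefore be
forced to copy the decision of her predecessor.

Throughout this section, fix $H$ and a chain $i_1<\dots<i_r$. Put
$\rho_a=\rho(i_a)$ and $\tau_a=i_a+1$. There will be a group~$V_a$ of items
shared by its \emph{chooser}~$i_a$ and its \emph{owner}~$\rho_a$. The
\emph{inspector}~$\tau_a$ enforces one inequality between the decisions on
$V_{a-1}$ and~$V_a$. One player may have several of these roles. The definition
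of a chain gives
\begin{equation} \label{eq_chain}
  \tau_a<\tau_{a+1}\le\rho_a\quad(a<r),\qquad \tau_r\le\rho_r,\qquad \tau_r<k .
\end{equation}
We design the inequalities in Section~\ref{sec_tests}, build the instance in
Section~\ref{sec_instance}, and determine its outcome in
Section~\ref{sec_play}.

\subsection{Copying by Means of One Inequality} \label{sec_tests}

Consider~\eqref{eq_qbf} with $x_a\in\{0,1\}^n$ for all~$a$. We may assume that
$C$ consists of NAND gates and that every input feeds a gate. We use a standard
subset sum encoding. For a gate with inputs $y',y''$, the equation
$y'+y''+2y+y^*=3$ has a unique binary solution $(y,y^*)$, in which $y$ is the
output. Multiply the equations by distinct powers of~$6$ and add them. This
gives one equation $\sigma(x,z)=T$ with positive integer coefficients. For
every~$x$, it has a unique binary solution~$z$, and one coordinate~$u$ of this
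solution equals $C(x)$. Let $1/\delta$ be an integer larger than $T$ plus the
sum of all coefficients of~$\sigma$.

Let $V_0=Y_0=\emptyset$ and $v_a=|V_1|+\dots+|V_{a-1}|$. The group $V_a$
consists of the following new items:
\begin{itemize}
\item a \emph{copy} $e'$ of each item $e\in V_{a-1}$,
\item $2v_a$ \emph{balance items},
\item one \emph{variable item} for each coordinate of~$x_a$ and, if $a=r$, for
each coordinate of~$z$.
\end{itemize}
Since $r$ is fixed, $v=|V_1|+\dots+|V_r|$ is polynomially bounded. Let
$W=2^{v+1}$. Within each group, give the items the values
$\alpha(e)=1,2,4,\dots$, so that $\alpha(V_a)<W/2$.

For $Y\subseteq V_a$, let $\pi(Y)=\{e\in V_{a-1}: e'\notin Y\}$. We say that
$Y\subseteq V_r$ \emph{records} the subset $\pi^{r-a}(Y)$ of each~$V_a$.
Through the variable items in these subsets, it also records values of $x$
and~$z$. Each recorded bit is an entry of the incidence vector of~$Y$ or the
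complement of one. For a set $Y\subseteq V_a$ with $m$ balance items, define
\[
  \beta_a(Y)=\sum_{e'\in Y}\alpha(e)+\frac W2\,m+
  \begin{cases}0&\text{if }a<r,\\ \delta\,(\sigma(x,z)-T)&\text{if }a=r,\end{cases}
\]
where $x$ and $z$ are the values recorded by~$Y$. This function is affine in
the incidence vector of~$Y$, and its values are multiples of~$\delta$. Its
coefficients lie in $[0,W/2]$, and those of~$\beta_r$ are at least~$\delta$.
For sets $Y_{a-1}\subseteq V_{a-1}$ and $Y_a\subseteq V_a$, \emph{test~$a$} is
the inequality
\[
  \Lambda_a:=\alpha(Y_{a-1})+\beta_a(Y_a)+W\nu_a-\alpha(V_{a-1})-Wv_a\;\le\;0 .
\]
The integer $\nu_a$, defined in Section~\ref{sec_instance}, reflects the
capacity consumed by earlier decisions. The balance items serve to cancel it.

\begin{lemma} \label{lem_tight}
Let $Y_{a-1}$ and $\nu_a\in\{0,\dots,v_a\}$ be given. For every
$x_a\in\{0,1\}^n$, there is a set~$Y_a$ with $\Lambda_a=0$ whose variable items
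encode~$x_a$. Every set~$Y_a$ with $\Lambda_a=0$ satisfies $\pi(Y_a)=Y_{a-1}$
and, if $a=r$, records values with $u=C(x)$.
\end{lemma}

\begin{proof}
If $Y_a$ has $m$ balance items, then $\Lambda_a$ is the sum of
\[
  \tfrac W2\,(m+2\nu_a-2v_a),\qquad \alpha(Y_{a-1})-\alpha(\pi(Y_a)),\qquad
  \text{and, if }a=r,\quad \delta\,(\sigma(x,z)-T).
\]
The first term is a multiple of $W/2$. The second is an integer of absolute
value less than $W/2$, and the third has absolute value less than~$1$. So
$\Lambda_a=0$ if and only if all terms vanish. This means $m=2(v_a-\nu_a)$,
$\pi(Y_a)=Y_{a-1}$, and, if $a=r$, $\sigma(x,z)=T$. These conditions can be met
for every~$x_a$.
\end{proof}

The chooser $i_a$ will be made to minimize the affine function
\[
  \gamma_a(Y)=-2^{n+1}\delta^{-1}\beta_a(\pi^{r-a}(Y))+(-1)^a\,2^nu-\bin(x_a)
  \qquad(Y\subseteq V_r).
\]
Here $u$ and $x_a$ are recorded by~$Y$, and $\bin(x_a)<2^n$ is the number with
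binary representation~$x_a$. The three terms have lexicographically decreasing
priority. Note that $\gamma_a$ depends only on the last group. This matters
because the outcome need not reveal the decisions on the other groups.

\subsection{Construction of the Instance} \label{sec_instance}

\emph{Items.}
Let $h=kv$, $\theta_j=jv$, and $\Theta_j=3^{k-j}h$. Each inspector~$j$ owns a
set~$D_j$ of $\Theta_j$ private items. For all other players, $D_j=\emptyset$.
Summing the geometric series gives
\begin{equation} \label{eq_sizes}
  \Theta_j\ge\Theta_{j+1}+v+\sum_{j'>j}|D_{j'}|
  \qquad\text{and}\qquad\Theta_{j+1}>\theta_j\qquad(1\le j<k).
\end{equation}
Let $G$ be the union of all $V_a$ and all~$D_j$, and let $b=|G|$. The set
$\E_j$ consists of the items that $j$ owns, together with $V_a$ if $j=i_a$. The
last player also has private \emph{fillers} $f_1,\dots,f_b$. The overlap graph
has only the edges $\{i_a,\rho_a\}$, and all moves of players $1,\dots,k-1$ are
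feasible. The greedy order of the last player consists of $f_1,\dots,f_p$, then
his items in~$G$, and then $f_{p+1},\dots,f_b$. There are two cases, which we
treat simultaneously.
\begin{description}
\item[Case I: $\rho_r<k$.] Let $p=b-h$ and $Y_a=V_a\cap X_{i_a}$. An item
of~$G$ is \emph{on} if it belongs to~$S$.
\item[Case II: $\rho_r=k$.] Let $p=h$ and $Y_a=V_a\setminus X_{i_a}$. An item
of~$G$ is \emph{on} if it does not belong to~$S$.
\end{description}
Let $\Phi\subseteq G$ be the set of items that are on. The owner of an item is
the last player who can select it. If it is still available at that point, we
say that the owner \emph{switches it on} by selecting it in Case~I, and by
leaving it in Case~II. Let $\nu_a$ be the number of items in~$\Phi$ whose owner
moves before~$\tau_a$.

Let $N_j$ count the items known to be on after the move of player $j<k$, with
$N_0=0$. In Case~I, these are the items selected so far. In Case~II, they are
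the unselected items whose owner is among $1,\dots,j$. The numbers $N_j$ are
nondecreasing, and
\begin{equation} \label{eq_count}
  N_j\le|\Phi|\le N_j+v+\sum_{j'>j}|D_{j'}| .
\end{equation}
In Case~I, the last player selects the first $b-N_{k-1}$ available items of his
order. In Case~II, he leaves the last $b-N_{k-1}$ available items, since there
are $2b$ items in total. By the choice of~$p$, we have in both cases:
\begin{equation} \label{eq_last}
\begin{gathered}
  \text{if $N_{k-1}\le\theta_{k-1}$, he switches on all his available items of $G$;}\\
  \text{if $N_{k-1}\ge\Theta_k$, he switches on none of them.}
\end{gathered}
\end{equation}

\emph{Two ways to continue.}
A move of a player $j<k$ is \emph{silent} if she switches on nothing. She
\emph{raises the alarm} if she switches on all available items that she owns
and, in case $j=i_a$, chooses $Y_a=V_a$. Consider a \emph{history} before~$j$,
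i.e., any moves of players $1,\dots,j-1$. A continuation is \emph{quiet} if
players $j,\dots,k-1$ are silent and player~$k$ switches on everything he can.
In the \emph{alarm continuation}, players $j,\dots,k-1$ raise the alarm and
player~$k$ switches on nothing. We denote the resulting set~$\Phi$ by~$\Phi^j$.
For a group with $\rho_a\ge j$, the set $\Phi\cap V_a$ is as follows.
\begin{center}
\begin{tabular}{l|cc}
 & quiet & alarm\\\hline
Case I, $\rho_a<k$ & $Y_a$ & $V_a$\\
Case I, $\rho_a=k$ & $V_a$ & $Y_a$\\
Case II, $\rho_a<k$ & $\emptyset$ & $Y_a$\\
Case II, $\rho_a=k$ & $Y_a$ & $\emptyset$
\end{tabular}
\end{center}
In each row, $Y_a$ is visible in exactly one of the two continuations. We call
$V_a$ \emph{open} if the first or the last row applies to it. The case
distinction ensures that $V_r$ is open.

\emph{Costs.}
The selected fillers form an initial segment of $f_1,\dots,f_b$. Its length is
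$b-|\Phi|$ in Case~I and $|\Phi|$ in Case~II. Up to an additive constant, any
function of $|\Phi|$ can therefore be realized by costs on the fillers.
Likewise, any affine function of~$\Phi$ can be realized by costs on~$G$. We
give each player $j<k$ the costs
\[
  \ell_j(\Phi)+g_j(|\Phi|)+\varepsilon\,\gamma_a(\Phi\cap V_r),
  \qquad
  g_j(F)=\begin{cases}0&\text{if }F\le\theta_j,\\ bW+1&\text{if }\theta_j<F<\Theta_j,\\
  C_j-WF&\text{if }F\ge\Theta_j,\end{cases}
\]
where the term with $\gamma_a$ is present only if $j=i_a$. Let
$\eta=\delta/(2v+2)$. Choose $\varepsilon>0$ such that, for each~$a$, the
absolute values of the coefficients of $\varepsilon\gamma_a$ sum to less
than~$\eta$.

If $j$ is not an inspector, let $C_j=0$, and let $\ell_j$ be $1$ on the items
she owns and $0$ elsewhere. For $j=\tau_a$, define
\[
  \kappa(e)=\begin{cases}\text{the coefficient of $e$ in $\beta_a$}&\text{if }e\in V_a,\\
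  \alpha(e)&\text{if }e\in V_{a-1},\\ \eta&\text{if }e\in V_1\cup\dots\cup V_{a-2}.\end{cases}
\]
For these items, let $\ell_j(e)=\kappa(e)$ if the group of~$e$ is open, and
$\ell_j(e)=W-\kappa(e)$ otherwise. Let $\ell_j$ be $1$ on~$D_j$ and $0$ on all
remaining items. The constant $C_j$ is fixed in Lemma~\ref{lem_compare}.

By~\eqref{eq_chain}, the inspector $\tau_a$ owns no group after~$V_a$, and she
can own $V_a$ only if $a=r$. Hence every player $j<k$ has the following
properties.
\begin{enumerate}[label=(P\arabic*),leftmargin=3em]
\item We have $0\le\ell_j\le W$, and $\ell_j$ vanishes outside of~$D_j$ and the
groups $V_a$ with $i_a<j$.
\item We have $\ell_j(e)\ge\eta$ for every item~$e$ that she owns.
\item Every item of~$\E_j$ has a coefficient less than~$W$ in the affine part
of her costs.
\end{enumerate}

\begin{lemma} \label{lem_compare}
For $j=\tau_a$, one can compute $C_j$ in polynomial time such that the
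following holds after every history before~$j$. A quiet continuation with
$|\Phi|\le\theta_j$ is strictly cheaper for~$j$ than the alarm continuation if
test~$a$ holds, and strictly more expensive otherwise.
\end{lemma}

\begin{proof}
Note that the history determines $\Lambda_a$. Since $D_j\subseteq\Phi^j$, we
have $|\Phi^j|\ge\Theta_j$. Up to an error less than~$\eta$, the costs of the
quiet continuation minus those of the alarm continuation are thus
\[
  \ell_j(\Phi)-\ell_j(\Phi^j)+W|\Phi^j|-C_j .
\]
We evaluate this item by item. An item whose owner moves before~$j$ has the
same state in both continuations, so these items contribute $W\nu_a$ in total.

Next, let $e\in V_{a'}$ with $a'\le a$ and $\rho_{a'}\ge j$. By the table, its
contribution is a constant if $e\notin Y_{a'}$. If $e\in Y_{a'}$, the
contribution is larger by $\ell_j(e)$ for an open group and by $W-\ell_j(e)$
otherwise, i.e., by $\kappa(e)$ in both cases. By~\eqref{eq_chain}, this
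applies to all of $V_{a-1}$ and~$V_a$, which contribute
$\alpha(Y_{a-1})+\beta_a(Y_a)$ plus a constant. The earlier groups of this kind
contribute a constant plus a number in $[0,\eta v]$.

The groups after~$V_a$ contribute a constant, because $\ell_j$ vanishes on them
and their intersection with $\Phi^j$ is fixed. So do the sets $D_{j'}$ with
$j'\ge j$.

None of these constants depends on the history or on the quiet continuation.
We can therefore choose $C_j$ such that the cost difference is
$\Lambda_a-\delta/2$, up to an error less than $\eta(v+1)=\delta/2$. The claim
follows because $\Lambda_a$ is a multiple of~$\delta$.
\end{proof}

This completes the construction. For fixed~$H$, it takes polynomial time.

\subsection{Optimal Play} \label{sec_play}

We judge a move of a player $j<k$ by the set~$\Phi$ that results if all later
players respond optimally. The move is \emph{low} if $|\Phi|\le\theta_j$ and
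\emph{high} if $|\Phi|\ge\Theta_j$. By~(P1), every low move is strictly cheaper
than every move that is neither low nor high. We first show that an alarm
propagates to all later players.

\begin{lemma} \label{lem_alarm}
Consider any history before player~$j$.
\begin{enumerate}[label=(\alph*)]
\item If $j<k$ and she has a high move, then raising the alarm is high and
results in~$\Phi^j$. Every high move with a different result is strictly more
expensive.
\item If $N_{j-1}\ge\Theta_j$, then optimal play results in~$\Phi^j$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use backward induction. For $j=k$, part~(b) follows from~\eqref{eq_last}.
Let $j<k$. A high move gives $N_j\ge\Theta_{j+1}$ by \eqref{eq_sizes}
and~\eqref{eq_count}. Raising the alarm gives a value of~$N_j$ that is at least
as large. So part~(b) for $j+1$ applies after both moves. Hence raising the
alarm results in~$\Phi^j$. By the table, the result~$\Phi$ of the other move
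satisfies $\Phi\subseteq\Phi^j$ and $\Phi^j\setminus\Phi\subseteq\E_j$. In the
range $F\ge\Theta_j$, the function $g_j$ has slope~$-W$, so (P3) implies
part~(a). If $N_{j-1}\ge\Theta_j$, then all moves are high, and part~(b)
follows.
\end{proof}

A history before~$j$ is \emph{calm} if $N_{j-1}\le\theta_{j-1}$. It is
\emph{viable} if there are silent moves of players $j,\dots,k-1$ for which all
tests~$a$ with $\tau_a\ge j$ hold. A move is \emph{good} if it is silent and
leads to a viable history.

\begin{lemma} \label{lem_calm}
Consider a calm history before player~$j$. If it is viable, then optimal play
is a quiet continuation in which players $j,\dots,k-1$ make good moves.
Otherwise, optimal play results in $|\Phi|>\theta_{j-1}$.
\end{lemma}

\begin{proof}
We again use backward induction. For $j=k$, every history is viable, and
\eqref{eq_last} applies. Let $j<k$. A good move leads to a calm history, so by
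induction it is followed by a quiet continuation. This gives
$|\Phi|\le N_{j-1}+v\le\theta_j$. Hence good moves are low.

Conversely, a low move leads to a calm history by~\eqref{eq_count}, and this
history is viable by induction. Suppose that the move switches on some items.
Compare it with the silent move that makes the same choice of~$Y_a$ in case
$j=i_a$. The silent move is good, because it does not increase any of the
numbers~$\nu_{a'}$. Both moves are followed by quiet continuations. By~(P1),
their results agree on the support of~$\ell_j$, except for the items that $j$
switched on. By~(P2), the silent move saves at least~$\eta$ in~$\ell_j$, while
the term with~$\varepsilon$ changes by less than~$\eta$. So an optimal move
that is low must be good.

Suppose that $j$ is not an inspector. Then $N_j\le\theta_j<\Theta_{j+1}$ after
every move, so she has no high move by \eqref{eq_sizes} and~\eqref{eq_count}.
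The history is viable if and only if she has a good move. In that case, her
optimal move is low and hence good. Otherwise, it is not low.

Now let $j=\tau_a$. Raising the alarm is high because it switches on~$D_j$. By
Lemma~\ref{lem_alarm}, it results in~$\Phi^j$ and is a cheapest high move. The
history is viable if and only if test~$a$ holds and she has a good move. In
that case, a good move beats all high moves by Lemma~\ref{lem_compare}, so her
optimal move is low and hence good. If test~$a$ fails, raising the alarm beats
all good moves by Lemma~\ref{lem_compare}. So if the history is not viable, her
optimal move is not good and hence not low.

In both cases, a move that is not low gives $|\Phi|>\theta_j>\theta_{j-1}$.
\end{proof}

\begin{lemma} \label{lem_outcome}
In the outcome, $\Phi\cap V_r=Y_r$ and $\Lambda_a=0$ for all~$a$. The set $Y_r$
records $u=1$ if and only if \eqref{eq_qbf} is true. In that case, it records
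the lexicographically largest~$x_1$ for which the rest of the formula holds.
\end{lemma}

\begin{proof}
Consider histories in which all moves are silent. They are calm. Moreover, no
item of any~$D_j$ is switched on, and by~\eqref{eq_chain} the groups owned
before~$\tau_a$ are among $V_1,\dots,V_{a-2}$. So $\nu_a\le v_a$, and $\nu_a$
depends only on $Y_1,\dots,Y_{a-2}$. By Lemma~\ref{lem_tight}, each chooser can
therefore satisfy her test, whatever the earlier choosers did. It follows that
the empty history is viable, and that the good moves of~$i_a$ are exactly the
silent moves that satisfy test~$a$.

By Lemma~\ref{lem_calm}, optimal play after a silent viable history is quiet.
As $V_r$ is open, it gives $\Phi\cap V_r=Y_r$. All good moves of $j=i_a$ lead
to $g_j=0$ and, by~(P1), to the same value of~$\ell_j$. Hence she minimizes
$\gamma_a(Y_r)$ subject to test~$a$.

We show by backward induction on~$a$ that she chooses $\Lambda_a=0$ after every
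silent viable history. After any good move of hers, all later tests are tight
by induction. So $Y_r$ records her set~$Y_a$ by Lemma~\ref{lem_tight}. Her
first priority is then to maximize $\beta_a(Y_a)$ subject to $\Lambda_a\le0$.
By Lemma~\ref{lem_tight}, the maximum is attained exactly for $\Lambda_a=0$.

Among these moves, she is free to choose any~$x_a$. If all tests are tight,
then $Y_r$ records the chosen vectors and $u=C(x_1,\dots,x_r)$. By the second
term of~$\gamma_a$, she aims at $u=1$ for odd~$a$ and at $u=0$ for even~$a$.
This is the game defined by~\eqref{eq_qbf}. By the third term, $i_1$ takes the
lexicographically largest of her best choices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
By Corollary~\ref{cor_upper}, only hardness remains to be shown. We apply the
construction to a chain of length $r=d$.

In case~(b), we have $i_1=1$. Player~$1$ owns nothing and is not an inspector,
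so $\ell_1=0$. Her optimal move is low, and $\Lambda_1=0$ means
$\beta_1(Y_1)=0$. Up to a known constant, her costs in the outcome are thus
$-\varepsilon\,(2^nu+\bin(x_1))$. This is at most $-\varepsilon2^n$ if and only
if $u=1$. By Lemma~\ref{lem_outcome}, $\mathrm{MSP}(H)$ is \Sigp{d}-hard.

In case~(c), we choose the chain with $i_1>1$. We reduce from the following
problem: given a true formula~\eqref{eq_qbf} with $r=d$, decide whether the
lexicographically largest~$x_1$ for which the rest of the formula holds ends
with a~$1$. This problem is \Delp{d+1}-hard by the method of
Krentel~\cite{Kre88,Kre92}, which we recall. Given a polynomial-time machine
with a \Sigp{d}-oracle and an input, let $x_1$ list claimed oracle answers,
then witnesses for the positive answers, and finally the output of the machine
under these answers. Correctness of the witnesses and of the output is a
$\Pi^{\mathrm{p}}_{d-1}$-condition. The lexicographically largest list that
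satisfies it contains the true answers, and hence ends with the true output.

By Lemma~\ref{lem_outcome}, the bit in question is determined by whether one
specific item of~$V_r$ belongs to the outcome. Since $\E_1=\emptyset$, the
costs of player~$1$ do not influence the outcome. We replace them by costs that
are $1$ or $-1$ on this item, as appropriate, and $0$ elsewhere. With the
threshold $0$ or $-1$, respectively, this completes the reduction.
\end{proof}

\section{Conclusion} \label{sec_conclusion}

We have determined the complexity of the \MSP{} for every number of players and
every pattern of shared items. Without restrictions, each player beyond the
second adds one level of the polynomial hierarchy, even for polynomially
bounded costs. With restrictions, the level is given by the depth of the
overlap graph, and players who do not lengthen a chain add no quantifier. The
tractability of the \BSP{} with overlapping item sets extends to any number of
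preceding players with private items. Unless $\mathrm{P}=\mathrm{NP}$, it
extends to no other overlap graph.

The reduction in Section~\ref{sec_overlap} uses exponentially large costs,
unlike the one in Section~\ref{sec_strong}. We leave open what the
classification looks like for costs in unary encoding, and in particular which
overlap graphs admit pseudopolynomial-time algorithms. One could also allow the
players to select fractions of items. For two players without uncertainty, this
does not change the problem~\cite{Hen25}, but both of our reductions rely on
integrality.

\end{document}
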